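# Combining estimators from many subsamples: the √n barrier and its exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a sample of size $n$ is split into $k$ equal subsamples and that only the M-estimator from each subsample is kept. The average of these estimators typically has a bias of order $k/n$, and so loses the $\sqrt n$ rate when $k\gg\sqrt n$. We ask whether any other function of them can keep that rate when $\sqrt n\ll k\le n^{1-\epsilon}$. For location estimators with a non-decreasing, locally absolutely continuous score $\psi$, this is possible, locally uniformly in the error distribution, if and only if $\psi$ is linear, exponential or logistic. For every other such score, including Huber's, there are smooth error distributions near which the minimax rate is exactly $k/n$. We prove the same lower bound for regression quantiles with bounded continuous covariates, when only the conditional quantile being estimated is assumed to be linear.

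## 1 Introduction

Suppose that $(x_1,Y_1),\cdots,(x_n,Y_n)$ are i.i.d. with

$$Y_i=x_i^T\theta+e_i,\qquad E[\psi(e_i)\mid x_i]=0,$$

where $\theta\in\mathbb R^p$ and $\psi$ is the derivative of a convex function $\rho$. Divide the data into $k$ non-overlapping subsamples of size $m=n/k$, and let $\widehat\theta^{(j)}$ minimize $\sum\rho(Y_i-x_i^Tt)$ over subsample $j$. If the raw data are then unavailable, every estimator of $\theta$ has the form

$$\widetilde\theta_n=g_n\left(\widehat\theta^{(1)},\cdots,\widehat\theta^{(k)}\right).\tag{1}$$

Knight and Bassett (n.d.) studied (1) for sample quantiles with $k$ fixed. Their convolution theorem shows that averaging is optimal among location and scale equivariant $g_n$. They also observed that averaging smooth M-estimators inflates the second order bias.

When $k$ grows faster than $\sqrt n$, this bias, of order $1/m$, dominates the error of the average. See Zhang, Duchi and Wainwright (2013) and Rosenblatt and Nadler (2016) for smooth losses, Volgushev, Chao and Cheng (2019) for regression quantiles, and Tepavčević, Jakovetić and Savić (2026) for weighted averages. These results leave open what other choices of $g_n$ can do. Liu and Ihler (2014) consider general combination rules, but in parametric models with $k$ fixed.

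There are reasons to hope for more. For sample medians, the median of the subsample medians is $\sqrt n$-consistent however large $k$ is; this is the idea behind the remedian of Rousseeuw and Bassett (1990). More generally, with $k\gg m$ we see the sampling distribution of $\widehat\theta^{(1)}$ accurately enough to estimate its skewness, and with larger $k$ its higher cumulants. We might try to read off the bias from these.

We show that this usually cannot be done when $k$ is at most a power of $m$. For location estimators with locally absolutely continuous $\psi$, it can be done exactly when $\psi$ solves a Riccati equation

$$\psi'=a+b\psi+c\psi^2\tag{2}$$

with constant coefficients. The bounded solutions are logistic curves, and the score of a sample quantile is a limit of these. Regression quantiles with continuous covariates do not share this property of sample quantiles.

Section 2 gives a criterion under which two models, with parameters of order $1/m$ apart, produce indistinguishable subsample estimators. Section 3 verifies it for location estimators that violate (2), and section 4 constructs $\sqrt n$-consistent rules for those that satisfy (2). Section 5 treats regression quantiles.

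## 2 Indistinguishable subsample estimators; some saddlepoint theory

We work in two settings, each with a reference distribution for $(x,e)$.

**(L) Location.** Here $p=1$ and $x\equiv1$. The score $\psi$ is non-decreasing, locally absolutely continuous and takes both signs, and we use the smallest minimizer. The reference density $f_0$ is a Schwartz function that is positive precisely on an open interval $\Omega$. We require that $\psi$ be bounded and non-constant on $\Omega$ and that $\int\psi f_0=0$.

**(Q) Regression quantiles.** Here $\psi(y)=\alpha-\mathbf 1(y<0)$ with $0<\alpha<1$, and $x=(1,z)\in\mathbb R^p$ with $p\ge2$. The vector $z$ is bounded and has a bounded density. The reference conditional density $f_0(y|x)$ has $\alpha$ quantile $0$. On a fixed interval around $y=0$ it is bounded away from zero, and it and each of its $y$-derivatives are bounded uniformly in $x$.

Fix $0<\varepsilon<1$ and an integer $r$. The *neighbourhood* $\mathcal P$ consists of the models satisfying $E[\psi(e)|x]=0$ and $|\theta|\le\varepsilon$ in which the law of $(x,e)$ has density $1+h$ relative to the reference law, with $|\partial_y^jh|\le\varepsilon$ for $0\le j\le r$.

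We say that *the barrier holds on $\mathcal P$* if for each $\gamma>0$ there is a $c_\gamma>0$ such that, whenever $m\to\infty$ and $k\le m^\gamma$,

$$\liminf\ \inf_{g_n}\ \sup_{P\in\mathcal P}P\left(|\widetilde\theta_n-\theta|\ge c_\gamma/m\right)\ge\frac12.\tag{3}$$

The infimum is over all measurable $g_n$, which may depend on $\psi$, $m$ and $\mathcal P$.

We will use finite dimensional families $\{P_\eta\}$, all with $\theta=0$. Each starts from a density $f$ satisfying the conditions on $f_0$. In (L), we take

$$f_\eta=f+\sum_i\eta_ih_i,\qquad h_i\in C_c^\infty(\Omega),\qquad\int h_i=\int\psi h_i=0.\tag{4}$$

In (Q), the density of $(x,e)$, relative to the reference law of $x$ times Lebesgue measure, is

$$f(y|x)\{1+u_0(x)\}+\sum_{j=1}^{K-1}u_j(x)\{y^j\chi(y)\}'.\tag{5}$$

The $u_j$ are polynomials in $z$ of degree at most $K$ with $Eu_0=0$, and $\eta$ lists their coefficients. The smooth cutoff $\chi$ equals $1$ near $0$ and is supported in the interval specified in (Q).

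Let $\xi_1,\xi_2,\cdots$ be independent copies of $x\psi(Y-x^Tt)$. Under $P_\eta$, the density of $\widehat\theta^{(1)}$ at $t$ is

$$\pi_m(t;\eta)=\binom mpE\,\Gamma(-\xi_1-\cdots-\xi_{m-p}),\tag{6}$$

where $\Gamma$ depends on $(t,\eta)$. Formulas of this kind are due to Field and Hampel (1982) and Koenker and Bassett (1978); we recall the derivations.

In (L), differentiate the identity

$$P(\widehat\theta^{(1)}\le t)=\int\mathbf 1\Big\{\sum\psi(y_i)\le0\Big\}\prod f_\eta(y_i+t)\,dy$$

and integrate out the differentiated coordinate. This gives $\Gamma(s)=f_\eta(t+\psi^{-1}(s))$, where $\psi^{-1}(s)=\sup\{y:\psi(y)\le s\}$ and $f_\eta(\pm\infty)=0$.

In (Q), let $X$ have rows $x_1^T,\cdots,x_p^T$. The exact fit to these $p$ observations is optimal when minus the sum of the other scores lies in $X^T[\alpha-1,\alpha]^p$, and is the unique optimum when it lies in the interior. The boundary has probability zero: each coordinate of $X^{-T}x$ is a non-constant affine function of $z$, and there are finitely many sign patterns. Changing variables from the $p$ responses to $t$ gives

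$$\Gamma(s)=E\left[|\det X|\prod_{i=1}^pf_\eta(x_i^Tt|x_i)\,\mathbf 1\left\{s\in X^T[\alpha-1,\alpha]^p\right\}\right].$$

The following facts hold uniformly for $(t,\eta)$ near $0$.

(i) The vector $\xi_1$ is bounded, and $M(\lambda;t)=E\exp(\lambda^T\xi_1)$ is smooth in $(\lambda,t,\eta)$ for complex $\lambda$. At $t=0$, $\xi_1$ has mean $0$ and covariance $\Sigma>0$, and its mean has $t$-derivative $-J$ with $J>0$. The function $\Gamma$ vanishes outside a bounded set, and it and each of its $(t,\eta)$-derivatives are bounded.

(ii) The vector $\xi_1$ lies in a coset of the group $\mathbb G$, where $\mathbb G=\mathbb R$ in (L) and $\mathbb G=\mathbb Z\times\mathbb R^{p-1}$ in (Q). Its law dominates a fixed multiple of a fixed distribution with bounded density on that coset. The characteristic function $\phi_1$ of this distribution has modulus bounded away from $1$ outside each neighbourhood of $0$ in the dual group. In (L), use the image under $\psi$ of the uniform distribution on a compact subset of $\Omega$ of positive measure on which $\psi'$ is bounded away from zero. In (Q), use the law of $\xi_1$ at $(t,\eta)=0$.

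(iii) Let $\widehat\Gamma(\lambda;t)=\int_{\mathbb R^p}e^{\lambda^Ts}\Gamma(s)\,ds$. Let $\widehat\Gamma_m$ be the corresponding integral over the coset of $\mathbb G$ containing $-\xi_1-\cdots-\xi_{m-p}$. At $\lambda=0$, the two have the same positive value and the same $\lambda$-gradient. Only (Q) needs comment. Write $s=\sum b_ix_i$. The first integral averages over independent uniform $b_i\in[\alpha-1,\alpha]$, while the second conditions on $\sum b_i$ modulo $1$. Since $p\ge2$, each $b_i$ is still uniform after conditioning.

(iv) For each $\delta>0$, $P_\eta(|\widehat\theta^{(1)}|>\delta)$ is exponentially small in $m$. To see this, apply Hoeffding's inequality to $\sum\{\rho(Y_i-x_i^Tt)-\rho(Y_i)\}$ on a finite net of a small sphere, and use the Lipschitz property and convexity in $t$.

Let $\lambda(t)$ minimize $M(\cdot\,;t)$ over $\mathbb R^p$, and let $\Sigma(t)$ be the Hessian of $\log M$ there. Define

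$$I(t)=-\log M(\lambda(t);t),\qquad A(t)=\frac{\widehat\Gamma(\lambda(t);t)}{M(\lambda(t);t)^p\sqrt{\det\Sigma(t)}},\qquad B=\nabla\log A(0).$$

All of these are smooth in $\eta$. The function $I$ and its gradient vanish at $0$, where its Hessian is $H=J\Sigma^{-1}J$.

The next lemma is the saddlepoint approximation of Daniels (1954) and Field and Hampel (1982); see Portnoy (2012) for related expansions for regression quantiles. We give a proof because we need control of derivatives.

LEMMA 1. On a neighbourhood of $(t,\eta)=0$, for large $m$,

$$\pi_m(t;\eta)=C_m\exp\{-mI(t;\eta)+a_m(t;\eta)\}\left\{1+O(e^{-c_0m})\right\},$$

where $c_0>0$ and $C_m=O(m^{p/2})$ are constants. The function $a_m$ and each of its derivatives are bounded uniformly in $m$, and $\nabla_ta_m(0;\eta)\to B(\eta)$ uniformly.

*Proof.* Put $N=m-p$ and $\lambda=\lambda(t)$. Tilt the law of $\xi_1$ by $e^{\lambda^T\xi}$. The tilted law has mean zero and characteristic function $\phi(u)=M(\lambda+iu;t)/M(\lambda;t)$. The expectation in (6) is $M(\lambda;t)^N$ times the tilted expectation of $e^{\lambda^Ts}\Gamma(s)$ at $s=-\xi_1-\cdots-\xi_N$.

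By (ii), $\phi=q\phi_1+(1-q)\phi_2$ for a fixed $0<q<1$ and a characteristic function $\phi_2$. Removing the component $(1-q)^N\phi_2^N$ of $\phi^N$ changes the tilted expectation by an exponentially small amount. By Parseval's identity, what remains is

$$(2\pi)^{-p}\int\widehat\Gamma_m(\lambda+iu;t)\left\{\phi(u)^N-(1-q)^N\phi_2(u)^N\right\}du,$$

with the integral taken over the dual group. For $|u|>\delta$, the term in braces is at most $N|\phi_1(u)|q_1^{N-1}$ in modulus, for some $q_1<1$. Both $\phi_1$ and $\widehat\Gamma_m$ are bounded in $L^2$, so this region contributes an exponentially small amount. Hence

$$\pi_m=C_me^{-mI}\{A_m+O(e^{-c_0m})\},$$

where $C_m=\binom mp(2\pi N)^{-p/2}$ and

$$A_m=\frac{1}{(2\pi)^{p/2}M(\lambda;t)^p}\int_{|v|\le\delta\sqrt N}\widehat\Gamma_m(\lambda+iv/\sqrt N;t)\,\phi(v/\sqrt N)^N\,dv.$$

For small $\delta$ we can write $\log\phi(u)=-u^TS(u,t,\eta)u/2$, where $S$ is smooth, has uniformly positive definite real part, and equals $\Sigma(t)$ at $u=0$. Each $(t,\eta)$-derivative of the integrand is therefore bounded by a polynomial in $v$ times a Gaussian function. Replacing $v/\sqrt N$ by $0$ in $S$ and $\widehat\Gamma_m$ changes that derivative by $O(N^{-1/2})$ times a bound of the same form. Thus, together with all derivatives,

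$$A_m=\frac{\widehat\Gamma_m(\lambda(t);t)}{M(\lambda(t);t)^p\sqrt{\det\Sigma(t)}}+O(m^{-1/2}).$$

By (iii), $A_m$ is bounded away from zero near $(t,\eta)=0$, and $a_m=\log A_m$ has the stated properties. □

The shape of $\pi_m$ is governed by $I$, while the linear term of $a_m$ moves it by about $H^{-1}B/m$. If $B$ can change without changing $I$, this movement cannot be told apart from a change in $\theta$.

THEOREM 1. Let $K\ge3$, and let $D(\eta)$ list the Taylor coefficients of $I(\cdot\,;\eta)$ at $0$ of orders $2,\cdots,K$. Suppose that, at $\eta=0$,

(a) the derivative of $D$ is surjective, and

(b) the derivative of $B$ does not vanish on the kernel of the derivative of $D$.

Then there are $\eta_m$, in any prescribed neighbourhood of $0$, and $\delta_m$ with $m\delta_m\to\delta_*\ne0$, such that the distributions of $\widehat\theta^{(1)}$ under $(\theta,\eta)=(0,0)$ and $(\theta,\eta)=(\delta_m,\eta_m)$ are at total variation distance $O(m^{(2-K)/3})$.

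*Proof.* By the implicit function theorem, there is an arbitrarily small $\eta_*$ with $D(\eta_*)=D(0)$ and $B(\eta_*)\ne B(0)$ at which (a) still holds.

Put $R_m=I-a_m/m$. Let $\mathcal D_m(\delta,\eta)$ list the Taylor coefficients of $t\mapsto R_m(t-\delta;\eta)$ at $0$ of orders $1,\cdots,K$. Define $\mathcal D$ in the same way from $I$, so that $\mathcal D_m-\mathcal D=O(1/m)$ in $C^1$.

At $(0,\eta_*)$, the first order block of $\mathcal D$ has $\delta$-derivative $-H$ and $\eta$-derivative $0$. By (a), the derivative of $\mathcal D$ is therefore surjective there. Also $\mathcal D(0,\eta_*)=\mathcal D(0,0)$. The inverse function theorem, applied on a complement of the kernel, now gives

$$\mathcal D_m(\delta_m,\eta_m)=\mathcal D_m(0,0)\quad\text{for some}\quad(\delta_m,\eta_m)=(0,\eta_*)+O(1/m).$$

The first order block of this equation yields $mH\delta_m\to B(0)-B(\eta_*)\ne0$.

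By equivariance, the two densities are $\pi_m(t;0)$ and $\pi_m(t-\delta_m;\eta_m)$. Taylor's theorem shows that $R_m(t-\delta_m;\eta_m)-R_m(t;0)$ is a constant plus $O(|t|^{K+1})$. On the ball $|t|\le m^{-1/3}$, the ratio of the densities is thus a constant times $1+O(m^{(2-K)/3})$. By Lemma 1 and (iv), the mass that either density puts outside this ball decays faster than any power of $m$. The constant must then be $1+O(m^{(2-K)/3})$ as well. □

Now take $K>3\gamma+2$. If $k\le m^\gamma$, the two joint distributions of $(\widehat\theta^{(1)},\cdots,\widehat\theta^{(k)})$ are at total variation distance $o(1)$. No value of $\widetilde\theta_n$ is closer than $|\delta_m|/2$ to both $0$ and $\delta_m$, so Le Cam's two-point argument gives (3) with $c_\gamma=|\delta_*|/3$.

To establish the barrier, it therefore suffices to verify (a) and (b) for every $K\ge3$, with $f$ as close as we like to $f_0$.

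## 3 Location estimators: the general rule

THEOREM 2. In setting (L), suppose that there are no constants $a,b,c$ for which (2) holds almost everywhere on $\Omega$. Then the barrier holds on every neighbourhood $\mathcal P$. If $k\ge m\to\infty$, the median of the subsample estimators has error $O_p(1/m)$ uniformly over $\mathcal P$. Thus the minimax rate is exactly $1/m=k/n$ for $m\le k\le m^\gamma$.

*Proof.* Write $\mu_j=\int\psi^jf$. We first compute $B$. Integration by parts gives $\partial_tM=-\lambda\widehat\Gamma$, so that $A=I'/(\lambda\sqrt{\Sigma(t)})$. Expanding $0=\log M(0;t)$ about $\lambda=\lambda(t)$ gives

$$2I(t)=\lambda^2\Sigma(t)\left\{1-\frac{\mu_3}{3\mu_2}\lambda+O(t^2)\right\}.$$

Since $\lambda'(0)=\{I''(0)/\mu_2\}^{1/2}$, it follows that

$$B=\frac{I'''(0)}{3I''(0)}-\frac{\sqrt{I''(0)}}{6}\,\frac{\mu_3}{\mu_2^{3/2}}.\tag{7}$$

We therefore need to vary the skewness $\mu_3/\mu_2^{3/2}$ while holding $D$ fixed. Its derivative in the direction $h$ is a non-zero multiple of $\int sh$, where

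$$s=\psi^3-\frac{3\mu_3}{2\mu_2}\psi^2.$$

Because $\lambda(t)$ is a stationary point of $M$, the derivative of $I(t)$ in the direction $h$ is

$$-M^{-1}\int e^{\lambda(t)\psi(y)}h(y+t)\,dy.$$

Let $t(\lambda)=t_1\lambda+t_2\lambda^2+\cdots$ be the Taylor series of the inverse of $\lambda(t)$, in which $t_1=\mu_2/J>0$. Define distributions $G_j$ on $\Omega$ by the formal identity

$$\sum_{j\ge0}\lambda^jG_j=\sum_{i\ge0}\frac{\{-t(\lambda)\}^i}{i!}\left(e^{\lambda\psi}\right)^{(i)}.\tag{8}$$

Then $G_0=1$, $G_1=\psi$, and

$$G_2=\tfrac12\psi^2-t_1\psi',\qquad G_3=\tfrac16\psi^3-t_1\psi\psi'-t_2\psi'+\tfrac12t_1^2\psi''.$$

For $h$ as in (4), the derivative of $D$ is an invertible triangular transformation of $(\int G_jh)_{j=2}^K$.

It is enough to show that

$$G_0,\cdots,G_K,s\ \text{ are linearly independent on }\Omega.\tag{9}$$

We can then choose the $h_i$ in (4) to be dual to $G_2,\cdots,G_K,s$ and annihilated by $G_0,G_1$. Condition (a) follows at once, and (b) follows from (7).

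By (8), $G_j$ for $j\ge1$ is a linear combination of the terms $(\psi^l)^{(i)}$ with $l\ge1$ and $l+i\le j$. The term $\psi^{(j-1)}$ has the non-zero coefficient $(-t_1)^{j-1}/(j-1)!$. We distinguish three cases.

*Case 1: $\psi$ is not infinitely differentiable on $\Omega$.* Suppose that there is a linear relation whose highest term is $G_j$ with $j\ge2$. It has the form

$$\psi^{(j-1)}=\sum_{i\le j-2}\{W_i(\psi)\}^{(i)}$$

for polynomials $W_i$. Integrating $j-2$ times expresses $\psi'$ as $W_{j-2}(\psi)$, plus repeated integrals of the other $W_i(\psi)$, plus a polynomial. Hence $\psi\in C^l$ implies $\psi\in C^{l+1}$ for every $l\ge0$, a contradiction. There is no relation among $1,\psi,s$ either, since $\psi$ takes infinitely many values on $\Omega$. So (9) holds with $f=f_0$.

*Case 2: $\psi'=v_0+v_1\psi+\cdots+v_d\psi^d$ on $\Omega$, with $v_d\ne0$.* By hypothesis $d\ge3$. The function $(\psi^l)^{(i)}$ is a polynomial in $\psi$ of degree $l+i(d-1)$, so $G_j$ has degree $1+(j-1)(d-1)$ for $j\ge1$. If $d\ge4$, the polynomials in (9) have distinct degrees and we are done.

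If $d=3$, any relation involves only $1,\psi,G_2,s$. Comparing the coefficients of $\psi^2$ and $\psi^3$, and using $t_1=\mu_2/(v_0+v_2\mu_2+v_3\mu_3)$, shows that a relation requires

$$v_0-v_2\mu_2-2v_3\mu_3=0.$$

If $f_0$ satisfies this equation, we replace it by an arbitrarily small perturbation of the form (4) that changes $\mu_3$ and preserves $\mu_2$.

*Case 3: $\psi$ is infinitely differentiable on $\Omega$, and $\psi'$ is not a polynomial in $\psi$.* We first note that $\psi\psi'$ is not a polynomial in $\psi$ either. Since $\psi$ has a zero in $\Omega$, such a polynomial would have the form $\psi V(\psi)$, giving $\psi'=V(\psi)$ wherever $\psi\ne0$. By continuity this extends to the endpoints of the zero set. If that set is a non-degenerate interval, then $V(0)=0$ and the identity holds inside it too. This is a contradiction.

Choose $h\in C_c^\infty(\Omega)$ with

$$\int h\psi^j=0\quad(0\le j\le K+1),\qquad\int h\psi'=1.$$

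We will prove (9) for $f=f_0+h/u$ with $u$ large by examining the non-probabilistic limit $u=0$.

The series $t(\lambda)$ is determined by $\int\psi(y)e^{\lambda\psi(y)}f(y+t)\,dy=0$. This equation is homogeneous in $f$, so it can be written as

$$\sum_{l,i\ge0}\frac{\lambda^lt^i}{l!\,i!}\,c_{l+1,i}=0,\qquad c_{li}=\int\psi^l(h+uf_0)^{(i)}.$$

Here $c_{10}=0$, and $c_{11}=-1$ at $u=0$. Solving recursively shows that each $t_j$ is a rational function of $u$, regular at $u=0$. Moreover $t_1,\cdots,t_K$ vanish at $u=0$, where consequently $G_j=\psi^j/j!$ for $j\le K$. The first two steps of the recursion give

$$t_1=-\frac{c_{20}}{c_{11}},\qquad\frac{t_2}{t_1}=\frac{\mu_3}{2\mu_2}-\frac{2c_{21}+t_1c_{12}}{2c_{11}}.$$

Substitution yields $s=6G_3-(3\mu_3/\mu_2)G_2+6t_1s^*$, where

$$s^*=\psi\psi'-\frac{2c_{21}+t_1c_{12}}{2c_{11}}\,\psi'-\frac{t_1}{2}\psi''.$$

When $t_1\ne0$, we may therefore replace $s$ by $s^*$ in (9).

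At $u=0$ we have $s^*=\psi\psi'-2C\psi'$, where $C=\int h\psi\psi'$. Suppose that this were a polynomial in $\psi$ of degree at most $K$. Integrating against $h$ would give $C-2C=0$, and then $\psi\psi'$ would be a polynomial in $\psi$, which we have excluded.

So $G_0,\cdots,G_K,s^*$ are independent at $u=0$. They are combinations of finitely many fixed functions with coefficients rational in $u$, and hence are independent for all but finitely many $u$. This proves (9) for all large $u$ and establishes the barrier.

For the upper bound we use the argument of Minsker and Strawn (2017). Uniformly over $\mathcal P$ and small $t>0$, the variable $\psi(e-t)$ is bounded, has variance bounded away from zero, and has mean at most $-C_1t$ with $C_1>0$. For fixed $R$ and large $m$, the Berry–Esseen theorem gives

$$P\left(\widehat\theta^{(1)}\le\theta+R/m\right)\ge\frac12+\frac{C_2R-C_3}{\sqrt m},$$

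where $C_2,C_3>0$ do not depend on $R$. For $k\ge m$, Chebyshev's inequality shows that the median exceeds $\theta+R/m$ with probability $O(R^{-2})$. The lower tail is handled in the same way. □

EXAMPLE 1. Take Huber's score $\psi(y)=\max\{-1,\min(y,1)\}$ and standard normal errors. Case 1 applies, so one of the two indistinguishable models can be the normal model itself. The other has a smooth, nearly normal error distribution and a parameter of order $1/m$. Even $m^{100}$ subsample estimators do not asymptotically distinguish between them. ◇

## 4 Location estimators: the exceptions

Suppose that $\psi$ is non-decreasing, takes both signs and solves (2) on the whole line. Then $a>0$, since $a=0$ would force $\psi\equiv0$. Also $c\le0$, since otherwise the solution blows up in at least one direction. Up to a translation of the argument and a positive factor, the solutions are

$$y,\qquad\frac{e^{by}-1}{b},\qquad\alpha-\frac1{1+e^{y/\sigma}},\tag{10}$$

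with $b\ne0$, $0<\alpha<1$ and $\sigma>0$.

The first two give the arithmetic and exponential means (cf. Nagumo, 1930). For these, the full sample estimator is recovered exactly as

$$k^{-1}\sum_j\widehat\theta^{(j)}\qquad\text{or}\qquad b^{-1}\log\Big\{k^{-1}\sum_j\exp(b\widehat\theta^{(j)})\Big\}.$$

For the logistic score, where $c<0$, we instead estimate the bias from the shape of the distribution of the subsample estimators.

THEOREM 3. Let $\psi$ be a logistic score in the location model. Suppose that

(a) $m\to\infty$, $k\to\infty$ and $k\le m^\gamma$, and

(b) $e$ has a density bounded by $C$, and $P(|e|\le C)\ge1/C$.

Then there is an estimator of the form (1), not depending on the error distribution except through $C$, such that $\widetilde\theta_n-\theta=O_p(n^{-1/2})$ uniformly over $\theta$ and over these error distributions.

We will use the Edgeworth expansion in the following form (Osipov's theorem; see Petrov, 1975, chapter VI). Consider i.i.d. summands that are uniformly bounded and have variance bounded away from zero. Suppose that their characteristic function is uniformly bounded away from $1$ in modulus outside each neighbourhood of $0$. Let $\kappa_l$ be the cumulants of their sum divided by $\sqrt m$. Then the sum is non-positive with probability $\mathcal E(\kappa_1,\cdots,\kappa_K)+O(m^{-(K-1)/2})$, uniformly, where $\mathcal E$ is a fixed smooth function on $\{\kappa_2>0\}$.

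Put $w=-\kappa_1/\sqrt{\kappa_2}$. At $\kappa_3=\cdots=\kappa_K=0$, this function satisfies

$$\mathcal E=\Phi(w),\qquad\frac{\partial\mathcal E}{\partial\kappa_l}=-\frac{\Phi'(w)H_{l-1}(w)}{l!\,\kappa_2^{l/2}}\quad(1\le l\le K),\tag{11}$$

where $H_l$ is the monic Hermite polynomial of degree $l$.

*Proof.* Put $\tau=m^{-1/2}$ and take $K\ge\max(3,\gamma+1)$, so that $\tau^{K-1}\le k^{-1/2}$. Let $\zeta(v)=\tau\psi(e-\tau v)$. The event $\widehat\theta^{(1)}\le\theta+\tau v$ says that a sum of $m$ copies of $\zeta(v)$ is non-positive.

The Edgeworth expansion applies uniformly for bounded $v$. Indeed $\psi$ is bounded, and by (b) the law of $\psi(e-\tau v)$ has a component of mass at least $1/C$ with uniformly bounded density. This gives both the variance bound and the condition on the characteristic function.

Write $\zeta_0=\zeta(0)$ and define

$$\nu_j=mE\zeta_0^j=\tau^{j-2}\mu_j,\qquad\nu=(\nu_2,\cdots,\nu_K).$$

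By (2), $\zeta'=-(a\tau^2+b\tau\zeta+c\zeta^2)$. The $l$th derivative of $\zeta$ is therefore a homogeneous polynomial of degree $l+1$ in $(\tau,\zeta)$. Since $\zeta=O(\tau)$, Taylor's theorem writes each power of $\zeta(v)$, with error $O(\tau^{K+1})$, as a polynomial in $(v,\tau,\zeta_0)$ of degree at most $K$ in $(\tau,\zeta_0)$. The terms free of $\tau$ come from the corresponding power of $\zeta_0/(1+cv\zeta_0)$.

Now $mE(\tau^i\zeta_0^j)$ equals $\tau^i\nu_j$ if $j\ge2$, and equals $0$ if $j=1$. If $j=0$ it equals $\tau^{i-2}$, and such terms occur only with $i\ge2$. Passing from moments to cumulants adds only terms with a factor $\tau^2$. Hence the cumulant $\kappa_l$ of the sum is, with error $O(\tau^{K-1})$, a known polynomial in $(v,\nu,\tau)$. At $\tau=0$ this polynomial is

$$-av\,\mathbf 1(l=1)+\sum_{j=\max(l,2)}^K\binom{j-1}{l-1}(-cv)^{j-l}\nu_j.\tag{12}$$

Substituting these polynomials into $\mathcal E$, we obtain a known smooth function $F$ such that, for bounded $v$,

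$$P\left(\widehat\theta^{(1)}\le\theta+\tau v\right)=F(v;\nu,\tau)+O(k^{-1/2}).\tag{13}$$

By (b), both $\mu_2$ and $a+c\mu_2=E\psi'(e)$ are bounded away from zero. The true $(\nu,\tau)$ thus approaches a compact segment $\Lambda$ of points $((\mu_2,0,\cdots,0),0)$ with $0<\mu_2<a/|c|$. On $\Lambda$ we have $F=\Phi(w)$ with $w=(a+c\mu_2)v/\sqrt{\mu_2}$. By (11) and (12),

$$\frac{\partial F}{\partial\nu_j}=-\Phi'(w)\sum_{l=1}^j\binom{j-1}{l-1}(-cv)^{j-l}\frac{H_{l-1}(w)}{l!\,\mu_2^{l/2}}.\tag{14}$$

Since $c<0$, every term of the sum has a positive coefficient of $v^{j-1}$. The sum therefore has degree exactly $j-1$.

Near $\Lambda$, define $v_i(\nu,\tau)$ by $F(v_i;\nu,\tau)=i/(K+1)$ for $i=1,\cdots,K$, and consider the map

$$\Delta(\nu,\tau)=(v_2-v_1,\cdots,v_K-v_1,\tau).$$

On $\Lambda$, (14) shows that $\partial v_i/\partial\nu_j$ is the value at $v_i$ of a polynomial of degree exactly $j-1$. A non-constant polynomial of degree less than $K$ cannot take the same value at $K$ points, so the Jacobian of $\Delta$ is non-singular on $\Lambda$. Also $\Delta$ is one-to-one on $\Lambda$, because $\sqrt{\mu_2}/(a+c\mu_2)$ is increasing. By compactness, $\Delta$ is a diffeomorphism on a neighbourhood of $\Lambda$.

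Let $T_i$ be the sample $i/(K+1)$ quantile of $\widehat\theta^{(1)},\cdots,\widehat\theta^{(k)}$. By (13) and Chebyshev's inequality,

$$(T_i-\theta)/\tau=v_i(\nu,\tau)+O_p(k^{-1/2})$$

uniformly. With probability tending to one, we can therefore define $\widehat\nu$ by

$$\Delta(\widehat\nu,\tau)=\big((T_2-T_1)/\tau,\cdots,(T_K-T_1)/\tau,\tau\big),$$

and $\widehat\nu-\nu=O_p(k^{-1/2})$. Set $\widetilde\theta_n=T_1-\tau v_1(\widehat\nu,\tau)$, using $T_1$ when $\widehat\nu$ is undefined. Its error is $O_p(\tau k^{-1/2})=O_p(n^{-1/2})$. □

COROLLARY. Let $\psi$ be as in (L), and suppose that $m\to\infty$, $k/m\to\infty$ and $k\le m^\gamma$. Every neighbourhood of every reference density admits a uniformly $\sqrt n$-consistent estimator of the form (1) if and only if $\psi$ is one of the scores (10), up to translation and a positive factor.

*Proof.* For the first two scores we recover the full sample estimator. For the third, each neighbourhood satisfies condition (b) of Theorem 3 for some $C$.

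Any other score violates (2) on all sufficiently large bounded intervals, because the coefficients in (2) are unique on an interval where $\psi$ is non-constant. Choose such an interval $\Omega$ on which $\psi$ takes both signs, together with a reference density on it. Theorem 2 applies, and $\sqrt n/m\to\infty$. □

EXAMPLE 2. Smoothing the quantile loss by a kernel density with a fixed bandwidth gives a bounded score, namely a distribution function minus a constant. By the corollary, the logistic kernel is the only one for which the barrier can always be overcome. Letting $\sigma\downarrow0$ in (10) gives the score of the sample quantile. ◇

## 5 One step further: regression quantiles

The average of subsample regression quantiles also fails when $k\gg\sqrt n$ (Volgushev *et al.*, 2019); the bias of order $1/m$ is studied by Franguridi, Gafarov and Wüthrich (2020). One might expect some multivariate version of the median of medians to remove this bias. The following result rules that out in setting (Q).

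THEOREM 4. In setting (Q), the barrier holds on every neighbourhood $\mathcal P$. If $\alpha\ne1/2$, it holds even on the subset of $\mathcal P$ in which the distribution of $x$ is known and equal to the reference distribution.

*Proof.* We use the family (5), with $u_0=0$ if $\alpha\ne1/2$. Put

$$\omega=\alpha-\tfrac12,\qquad\mu_3=2\omega\alpha(1-\alpha),\qquad y=x^Tt,\qquad v=x^T\lambda.$$

Let $w(v)=e^{\alpha v}-e^{(\alpha-1)v}=v+\omega v^2+O(v^3)$. Then

$$M=E\left[e^{\alpha v}-P(e\le y|x)\,w(v)\right],\qquad\widehat\Gamma=p!\,\det E\left[f(y|x)\frac{w(v)}{v}xx^T\right].\tag{15}$$

The second formula follows from the identity $E[(\det X)^2\prod_i\varphi(x_i)]=p!\det E[\varphi(x)xx^T]$.

Abbreviate $f(0|x)$ and $\partial_yf(0|x)$ to $f$ and $f'$. We have $\Sigma=\alpha(1-\alpha)E[xx^T]$ and $J=E[fxx^T]$. Also $\lambda(t)=Lt+O(|t|^2)$, where $L=\Sigma^{-1}J$.

We first verify (a) of Theorem 1. For $j\ge1$, the derivative of $I(t)$ in the direction $u_j$ is $M^{-1}E[u_j(x)y^jw(x^T\lambda(t))]$. Its Taylor series begins with

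$$\frac{(Lt)^T\nabla R(t)}{j+1},\qquad R(t)=E\left[u_j(x)(x^Tt)^{j+1}\right].$$

Since $z$ has a density, its monomials are linearly independent, and $R$ can be any homogeneous polynomial of degree $j+1$. The matrix $L$ is diagonalizable with positive eigenvalues, so $R\mapsto(Lt)^T\nabla R$ is invertible on these polynomials. Thus $u_j$ controls the Taylor coefficients of order $j+1$ without affecting lower ones. This proves (a).

For (b), we expand (15). With $v=x^TLt$ now,

$$I(t)=\tfrac12t^THt+E\left[\tfrac12f'y^2v+\omega fyv^2-\tfrac16\mu_3v^3\right]+O(|t|^4),$$

$$\Sigma(t)=\Sigma+E\left[(\mu_3v-2\omega fy)xx^T\right]+O(|t|^2).$$

It follows that

$$B^Tt=E\left[(f'y+\omega fv)\,x^TJ^{-1}x\right]+E\left[(\omega fy-\tfrac12\mu_3v)\,x^T\Sigma^{-1}x\right].$$

Make a linear change of coordinates so that $H$ is the identity and $J$ is diagonal. Then $\Sigma=J^2$ and $L=J^{-1}=\mathrm{diag}(d_1,\cdots,d_p)$. Let $\iota$ be the vector with $\iota^Tx\equiv1$, and define the tensors

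$$T^0=E[x^{\otimes3}],\qquad T^1=E[fx^{\otimes3}],\qquad T^2=E[f'x^{\otimes3}].$$

The third derivatives of $I$ at $0$ and the coordinates of $B$ satisfy

$$I_{ijj}=(d_i+2d_j)T^2_{ijj}+2\omega(2d_id_j+d_j^2)T^1_{ijj}-\mu_3d_id_j^2T^0_{ijj},$$

$$B_i=\sum_jd_j\left\{T^2_{ijj}+\omega(d_i+d_j)T^1_{ijj}-\tfrac12\mu_3d_id_jT^0_{ijj}\right\}.$$

Eliminating $T^2$ gives

$$B_i=\sum_j\frac{d_j}{d_i+2d_j}\left\{I_{ijj}+\omega d_i(d_i-d_j)T^1_{ijj}-\tfrac12\mu_3d_i^2d_jT^0_{ijj}\right\}.\tag{16}$$

*Case 1: $\alpha\ne1/2$.* Adding an arbitrarily small multiple of $z_1\{y\chi(y)\}'$ to $f_0$ if necessary, we may assume from the outset that $\mathrm{Cov}(f(0|x),z_1)\ne0$. Then $J\iota=E[fx]$ is not proportional to $\Sigma\iota=\alpha(1-\alpha)E[x]$. Since $\Sigma=J^2$, the vector $\iota$ is not an eigenvector of $J$. Its orthogonal complement is therefore not invariant under $J$, and contains a vector $b\ne0$ that is not an eigenvector.

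Choose $u_1$ with $E[u_1x^{\otimes3}]=b^{\otimes3}$. Contracting with $\iota$ shows that $E[u_1xx^T]=0$, so $J$ and $H$ are unchanged. Choose $u_2,\cdots,u_{K-1}$ successively to cancel the remaining derivatives of $D$. By (16), the derivative of $B_i$ in this direction is

$$\omega\,d_ib_i\sum_jb_j^2\,\frac{d_j(d_i-d_j)}{d_i+2d_j}.$$

Take $i$ to maximize $d_i$ among the indices with $b_i\ne0$. Every term of the sum is non-negative, and at least one is positive because $b$ is not an eigenvector. This proves (b).

*Case 2: $\alpha=1/2$.* Now $\omega=\mu_3=0$. An arbitrarily small preliminary perturbation of type $u_2$, which leaves $\Sigma$ and $J$ unchanged, ensures that $I_{211}\ne0$.

Consider the curve of diagonal pairs $(J,\Sigma)$, with $\Sigma=J^2$, obtained as follows. Multiply $d_1$ by $1+s$, and then multiply all the $d_j$ by a common factor that keeps $\iota^T\Sigma\iota=1/4$. Along this curve $H$ is constant.

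The tangent at $s=0$ can be realized in (5). First choose $u_0$ to give the derivative of $\Sigma$; the normalization ensures that $Eu_0=0$. Next choose $u_1$ to give the derivative of $J$. Finally choose $u_2,\cdots,u_{K-1}$ to cancel the remaining derivatives of $D$. By (16), the derivative of $B_2$ is

$$\frac{d_1d_2}{(d_2+2d_1)^2}\,I_{211}\ne0.$$

Thus (b) holds in this case too. □

## 6 Concluding observations

Formulas (7) and (16) show what is lost when only the subsample estimators are kept. In the location model it is the skewness of the score. Under (2), all derivatives of $\psi$ are polynomials in $\psi$, and each further term in the expansion of the sampling distribution brings in just one new moment, which can be solved for. For every other locally absolutely continuous score, the skewness can be changed while any given number of Taylor coefficients of $I$ stay fixed.

The lower bounds apply only to estimators of the form (1). They do not apply if the subsamples release further information, as in the bias correction of Zhang *et al.* (2013), or if the individual covariate values are available. Theorem 4 also makes no claim about the smaller model in which a whole range of conditional quantiles is linear.

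Three questions remain open. We have not treated $k$ growing faster than every power of $m$, and our constant $c_\gamma$ may tend to zero as $\gamma\to\infty$. The classification does not cover scores with jumps or singular parts. Finally, we do not know what replaces the Riccati equation for general M-estimators of a vector parameter.

## References

Daniels, H.E. (1954) Saddlepoint approximations in statistics. *Annals of Mathematical Statistics.* **25**, 631-650.

Field, C.A. and Hampel, F.R. (1982) Small-sample asymptotic distributions of M-estimators of location. *Biometrika.* **69**, 29-46.

Franguridi, G., Gafarov, B. and Wüthrich, K. (2020) Bias correction for quantile regression estimators. arXiv:2011.03073.

Knight, K. and Bassett, G.W. (n.d.) Second order improvements of sample quantiles using subsamples. (unpublished manuscript)

Koenker, R. and Bassett, G. (1978) Regression quantiles. *Econometrica.* **46**, 33-50.

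Liu, Q. and Ihler, A. (2014) Distributed estimation, information loss and exponential families. *Advances in Neural Information Processing Systems.* **27**.

Minsker, S. and Strawn, N. (2017) Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.

Nagumo, M. (1930) Über eine Klasse der Mittelwerte. *Japanese Journal of Mathematics.* **7**, 71-79.

Petrov, V.V. (1975) *Sums of Independent Random Variables.* Berlin: Springer.

Portnoy, S. (2012) Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics.* **40**, 1714-1736.

Rosenblatt, J.D. and Nadler, B. (2016) On the optimality of averaging in distributed statistical learning. *Information and Inference.* **5**, 379-404.

Rousseeuw, P.J. and Bassett, G.W. (1990) The remedian: a robust averaging method for large data sets. *Journal of the American Statistical Association.* **85**, 97-104.

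Tepavčević, P., Jakovetić, D. and Savić, M. (2026) One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019) Distributed inference for quantile regression processes. *Annals of Statistics.* **47**, 1634-1662.

Zhang, Y., Duchi, J.C. and Wainwright, M.J. (2013) Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research.* **14**, 3321-3363.
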